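# NEARLY OPTIMAL MATRIX-FREE, TRUNCATED HYBRID METHODS FOR LARGE-SCALE SMOOTH CONVEX PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to logarithmic factors, how many function values and Jacobian-vector products a deterministic method needs for a smooth convex program with $m$ nonlinear inequality constraints. Multipliers are measured in the $\ell_1$ norm, and infeasibility by the largest violation. In high dimension the number needed for accuracy $\epsilon$ is
$$\sqrt{LR^2/\epsilon}+\min\{m,\ (BGR/\epsilon)^{2/3}\},$$
where $L$, $R$, $B$ and $G$ are known bounds for the curvature of the Lagrangian, the diameter of the domain, the multipliers and the constraint gradients. It is attained by an accelerated method whose truncated subproblems share an approximate Jacobian. Arithmetic on stored data is not counted. For smooth nonconvex problems with bounded constraint values and gradients, an $\epsilon$-stationary pair of the exact penalty function is found with $\tilde O(\epsilon^{-13/6})$ values and products.

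## 1. Introduction

Our subject is the program
$$\begin{aligned}&\text{minimize}&&f(x)\\&\text{subject to}&&g_j(x)\ge 0,\quad j\in J=\{1,\dots,m\},\qquad x\in X,\end{aligned}\tag{1.1}$$
where $X\subset R^n$ is a known closed convex set and both $n$ and $m$ may be large. The Jacobian $A(x)=(\nabla g_j(x))_{j\in J}\in R^{n\times m}$ is available only through products. One *evaluation* takes $x\in X$, $u\in R^m$, $d\in R^n$ and returns
$$f(x),\quad g(x),\quad \nabla f(x),\quad A(x)u,\quad A(x)^Td .$$
With automatic differentiation this costs a fixed multiple of the work for $f$ and $g$ [3].

For large problems, Ni [15] coupled a multiplier method, run with limited memory quasi-Newton steps, to a Newton-type method with truncated linear systems. That paper asks how the accuracy of the subproblems should be balanced against the work spent on them, and it proves a local rate. We settle the global form of the question for convex problems: how many evaluations are needed in total?

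Two kinds of bounds are known. Smoothing, extragradient and inexact multiplier methods use on the order of $1/\epsilon$ evaluations [14], [11], [18]. This order is optimal when violations and multipliers are measured in the Euclidean norm [16]. Methods that form the Jacobian in each iteration, or apply cutting planes to the dual, reach the order $\epsilon^{-1/2}$, but in high dimension their evaluation counts carry a factor of at least $m$ [13], [20], [19]. The bounds of [1], which count individual constraint evaluations, also contain a factor $m$.

For matrix games, which correspond to linear constraints in the maximum norm, Karmarkar, O'Carroll and Sidford [4], [5] recently reached the order $\epsilon^{-2/3}$. Kornowski and Shamir [8] proved a matching deterministic lower bound; for randomized methods see [17]. The methods of [4], [5] learn one fixed matrix. We know of no corresponding result for a Jacobian that varies with $x$.

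Our method has four ingredients.

(1) The multipliers are written as squares, $u_j=v_j^2$, as in [6] and [15]. The matrix that we approximate is $A(x)\,\mathrm{diag}(v)$, which appears as a block of the Newton matrix in [15, (3.18)]. Its Frobenius norm is bounded independently of $n$ and $m$.

(2) Each subproblem is solved by extragradient trials, and each trial either makes progress or improves the approximate Jacobian. This device, its analysis with square-root weights, and the use of several proximal centres and of approximations on dyadic time intervals are due to [4], [5].

(3) A new momentum rule extrapolates from earlier iterates at dyadic distances. It keeps the accelerated rate, and it forces both the multipliers and the weighted constraint gradients to vary little on every time scale. This is why the nonlinearity of the constraints costs nothing extra.

(4) At high accuracy, single constraint gradients are renewed only on an index set, in the spirit of the lazy updates of interior point methods [9]. All these renewals together cost as much as polylogarithmically many Jacobians.

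We now fix notation. The Lagrangian is $\mathcal L(x,u)=f(x)-u^Tg(x)$, and $\|\cdot\|$ is the Euclidean norm. For a given $B>0$ the exact penalty function is
$$\Phi(x)=f(x)+B\max\{0,-g_1(x),\dots,-g_m(x)\}=\max_{u\ge0,\ \|u\|_1\le B}\mathcal L(x,u).$$
A point $x\in X$ is an *$\epsilon$-solution* if $\Phi(x)\le\Phi^*+\epsilon$, where $\Phi^*=\min_X\Phi$.

Suppose that (1.1) is convex and has a Kuhn-Tucker pair $(x^*,u^*)$ with $\|u^*\|_1\le B/2$. Since $\mathcal L(x,u^*)\ge f(x^*)$ on $X$, an $\epsilon$-solution then satisfies
$$f(x)\le f(x^*)+\epsilon,\qquad g_j(x)\ge-2\epsilon/B,\quad j\in J .$$
The following assumptions are made in Sections 2–4.

**Assumption 1 (A1).** The functions $f$ and $-g_j$ are convex on $R^n$. Their gradients are Lipschitz continuous with constants $L_f$ and $L_g$, and a number $L\ge L_f+BL_g$ is known.

**Assumption 2 (A2).** Positive numbers $R,G,\Gamma$ are known such that $X$ has diameter at most $R$ and, for all $x\in X$ and $j\in J$,
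$$\|\nabla g_j(x)\|\le G,\qquad \max\{LR^2,\ BGR,\ R\|\nabla f(x)\|,\ B|g_j(x)|\}\le\Gamma .$$

Let $0<\epsilon\le\Gamma$. The symbol $\tilde O$ hides absolute constants and fixed powers of $\Lambda=\log(64m\Gamma/\epsilon)$. Put
$$N^*=\sqrt{LR^2/\epsilon}+\min\{m,\ (BGR/\epsilon)^{2/3}\}.$$
We prove that $\tilde O(1+N^*)$ evaluations suffice, and that every deterministic method needs at least $c\min\{n,N^*\}-1$, with an absolute constant $c>0$. Compared with the bounds above, $1/\epsilon$ becomes $\epsilon^{-2/3}$, and the factor $m$ becomes an additive term. If $f$ is $\sigma$-strongly convex with known $\sigma$, then $\tilde O(m+\sqrt{L/\sigma})$ evaluations suffice, against $\tilde O(m\sqrt{L/\sigma})$ with full Jacobians.

Section 2 describes the algorithms and Section 3 proves their rate. The lower bound is in Section 4, and nonconvex problems are treated in Section 5.

## 2. Algorithms

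Replacing $x,f,g,u,\epsilon$ by $x/R,\ f/\Gamma,\ Bg/\Gamma,\ u/B,\ \epsilon/\Gamma$, we may assume $B=R=\Gamma=1$. Put $\nu=\epsilon/(64m)$, so that $\Lambda=\log(1/\nu)$, and let
$$U=\{u:\ u_j\ge\nu,\ \|u\|_1\le1\},\qquad \omega(u)=\sum_j\Big(u_j\log u_j-\frac1m\log u_j\Big).$$
Then $|\omega|\le\Lambda$ on $U$. Throughout, $v,v',\bar v,\dots$ are the componentwise square roots of $u,u',\bar u,\dots$.

With $r_j=u_j/u_j'$, the Bregman distance of $\omega$ is
$$D(u,u')=\sum_j(u_j\log r_j-u_j+u'_j)+\frac1m\sum_j(r_j-1-\log r_j).$$
For $u,u'\in U$ it satisfies
$$\|v-v'\|^2\le D(u,u')\le 2/\nu,\tag{2.1}$$
$$\sum_j\min\{1,\log^2r_j\}\le3mD(u,u'),\qquad \sum_j\log^2r_j\le m\big(D(u,u')+D(u',u)\big).\tag{2.2}$$
These follow from $\nu\le r_j\le1/\nu$ and the scalar inequalities $\log r\ge2-2r^{-1/2}$, $3(r-1-\log r)\ge\min\{1,\log^2r\}$ and $r+1/r-2\ge\log^2r$.

For $\mu>0$ we smooth the penalty function by
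$$\Phi_\mu(x)=\max_{u\in U}\{\mathcal L(x,u)-\mu\omega(u)\}.$$
The maximizer is denoted by $\pi(x)$; it is determined by $g(x)$. Both $\Phi$ and $\Phi_\mu$ are 2-Lipschitz on $X$. Every $u\ge0$ with $\|u\|_1\le1$ is within $\ell_1$ distance $2m\nu$ of $U$, so
$$|\Phi_\mu(x)-\Phi(x)|\le\mu\Lambda+\epsilon/32 .\tag{2.3}$$
The optimality condition for $\pi(x)$ gives
$$\Phi_\mu(x)\ge\mathcal L(x,u)-\mu\omega(u)+\mu D(u,\pi(x)),\qquad u\in U.\tag{2.4}$$

The method runs in stages of $T=2^K$ iterations. A pair $(s,k)$ with $0\le s<k\le T$ is called a *link* if $k-s$ is a power of two that divides $k$. For $k\ge1$, let $p(k)$ be the smallest $s$ for which $(s,k)$ is a link. The parameters $T,\lambda,\mu,\tau,\eta$ are fixed in Section 2.3.

### 2.1 The subproblem and its truncated solution

Iteration $k$ has a point $y_k\in X$ and a reference multiplier $\bar u_k=\pi(x_{k-1})$. Put
$$A_k=A(y_k),\qquad Z_k=A_k\,\mathrm{diag}(\bar v_k),$$
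$$l_k(x,u)=\mathcal L(y_k,u)+\nabla_x\mathcal L(y_k,u)^T(x-y_k)-\mu\omega(u).$$
For $\alpha\ge0$ and a closed convex set $Q$ with $\bar u_k\in Q\subset U$, consider
$$\min_{x\in X}\ \max_{u\in Q}\ \ l_k(x,u)+\frac\lambda2\|x-y_k\|^2-\alpha\mu D(u,\bar u_k).\tag{2.5}$$
This problem has a unique saddle point. The one for $\alpha=0$, $Q=U$ is denoted by $(\hat x_k,\hat u_k)$. A pair $(x_k,u_k)\in X\times U$ is a *truncated solution* if
$$\|x_k-\hat x_k\|\le\eta,\qquad\|v_k-\hat v_k\|\le\eta .$$

Write $z=(x,u)$ and
$$\Omega(z)=\frac\lambda2\|x-y_k\|^2+(1+\alpha)\mu\omega(u),\qquad F(z)=\begin{pmatrix}\nabla f(y_k)-A_ku\\ g(y_k)+A_k^T(x-y_k)-\alpha\mu\nabla\omega(\bar u_k)\end{pmatrix}.$$
The saddle point $z^\circ$ of (2.5) is characterized by
$$\langle F(z^\circ)+\nabla\Omega(z^\circ),\,z'-z^\circ\rangle\ge0\quad\text{for all }z'\in X\times Q.\tag{2.6}$$
The linear part of $F$ is the skew-symmetric map $Sz=(-A_ku,\ A_k^Tx)$. We keep an approximation $\tilde A$ of $A_k$. Let $\tilde S$ and $\tilde Z$ be defined like $S$ and $Z_k$, with $\tilde A$ in place of $A_k$.

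**Algorithm 1** (data: $\alpha$, $Q$ and $\beta\ge1$)

Step 0: Set $z=(y_k,\bar u_k)$, $\theta=6\beta\tau/\sqrt{\lambda\mu}$, $V_0=\lambda/2+2(1+\alpha)\mu/\nu$ and $V_1=\eta^2\min\{\lambda/2,\mu\}$.

Step 1 (trial): Determine $\tilde z$ and then $z^+$ in $X\times Q$ such that, for all $z'\in X\times Q$,
$$\langle F(z)+\tilde S(\tilde z-z)+(1+\theta)\nabla\Omega(\tilde z)-\theta\nabla\Omega(z),\ z'-\tilde z\rangle\ge0,\tag{2.7}$$
$$\langle F(\tilde z)+(1+\theta)\nabla\Omega(z^+)-\theta\nabla\Omega(z),\ z'-z^+\rangle\ge0.\tag{2.8}$$

Step 2 (test): For $d=\tilde x-x$ and for $d=\tilde x-x^+$, check whether
$$\|(Z_k-\tilde Z)^Td\|\le\tau\|d\|.\tag{2.9}$$
If both inequalities hold, *accept* the trial and set $z=z^+$. Otherwise *reject* it, and correct $\tilde A$ with a violating $d$ as described in Section 2.2.

Step 3: If $\lceil(1+\theta)\log(V_0/V_1)\rceil$ trials have been accepted, return $z$. Otherwise go to Step 1.

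The variational inequalities (2.7) and (2.8) are strongly monotone and hence uniquely solvable. One trial takes $O(1)$ evaluations.

### 2.2 Two methods for maintaining the Jacobian

**Method I (secant corrections).** Matrices $C_1,\dots,C_T\in R^{n\times m}$ are stored, all zero at the start of a stage. Let
$$P_k=\{k,\ p(k),\ p(p(k)),\dots\}\setminus\{0\},\qquad\text{so that } |P_k|\le K+1.$$
During iteration $k$ we take $\tilde Z=\sum_{s\in P_k}C_s$, and this defines $\tilde A$. To *project on* a closed convex set means to compute the Frobenius projection $Z'$ of $\tilde Z$ on that set, and to add $(Z'-\tilde Z)/|P_k|$ to each $C_s$ with $s\in P_k$. Let $\mathcal C_k$ be the set of matrices whose $j$-th column has norm at most $G\bar v_{kj}$ for every $j$.

Step 0: Project on $\mathcal C_k$. Set $\beta=1$.

Step 1: Set $\rho=\beta\tau/G$. Run Algorithm 1 with $\alpha=0$ and the convex set $Q=\{u\in U:\|v-\bar v_k\|\le\rho\}$. After each rejection, project on $\{Z:Z^Td=Z_k^Td\}$ and then on $\mathcal C_k$.

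Step 2: If the output satisfies $\|v-\bar v_k\|\le\rho/2$, return it. Otherwise double $\beta$ and go to Step 1.

**Method II (index set).** To *renew* an index $j$ means to evaluate $\nabla g_j(y_k)$, store it as column $j$ of $\tilde A$, and add $j$ to the set $J_k$. Columns that are not renewed are kept from the preceding iteration. Put
$$\gamma=\nu\eta^2/2,\qquad\alpha_i=(1+\gamma)^i-1,$$
and let $I$ be the least integer with $\alpha_I\ge5/(\mu\eta^2)$.

Step 0: Set $J_k=\emptyset$. If $k=1$, renew all indices.

Step 1: Fix $J'=J\setminus J_k$ and $Q=\{u\in U:\ u_j\le2\bar u_{kj},\ j\in J'\}$. To *test* $i$ means to run Algorithm 1 with $\alpha_i$, $Q$ and $\beta=1$. After each rejection, renew an index at which $(Z_k-\tilde Z)^Td$ has its largest absolute entry. The test *passes* if the output satisfies $u_j\le1.5\,\bar u_{kj}$ for all $j\in J'$.

Step 2: Test $i=0$. If the test passes, return its output.

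Step 3: Test $i=I$, which passes by the proof of Lemma 3.3. By bisection find $i$ such that test $i$ has failed and test $i+1$ has passed. Renew an index $j\in J'$ that maximizes $u_j/\bar u_{kj}$ for the output of test $i+1$. Go to Step 1.

### 2.3 The matrix-free, truncated hybrid method

Let $a=7/T$. Each link $(s,k)$ receives the weight $w_{sk}=1/(K+1)$, and the weight of $(k-1,k)$ is then increased by $(k-1)a$. Put $W_k=a+\sum_sw_{sk}$, where the sum is over the links that end at $k$.

**MFTH Algorithm**

Step 0: Set $M=\min\{m,(G/\epsilon)^{2/3}\}$. Select method I if $M<m$, and method II otherwise. Choose $x_0\in X$ and set $\delta=2$.

Step 1: If $\delta\le\epsilon$, return $x_0$. Otherwise begin a stage. Let $T=2^K$ be the least power of two, $K\ge0$, with
$$T\ge M,\qquad\lambda:=\frac{\delta T^2}{98(K+1)}\ge L .$$
Set $\xi_0=x_0$ and
$$\mu=\frac{\delta}{32\Lambda},\qquad\tau=\sqrt{\lambda\mu},\qquad\eta=\min\Big\{\frac{\delta}{64T(1+\lambda)},\ \frac\tau4,\ \frac{\sqrt\nu}{100}\Big\}.$$

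Step 2: For $k=1,\dots,T$:

2.1) Set $y_k=\big(\sum_sw_{sk}x_s+a\xi_{k-1}\big)/W_k$ and $\bar u_k=\pi(x_{k-1})$.

2.2) Compute $(x_k,u_k)$ by the selected method.

2.3) Let $\xi_k$ be the projection of $\xi_{k-1}-(a\lambda/\delta)(y_k-x_k)$ on $X$.

Step 3: Replace $x_0$ by $x_T$ and $\delta$ by $\delta/2$. Go to Step 1.

**Remarks:** (i) Once $F(z)$ and $F(\tilde z)$ are known, (2.7) and (2.8) involve only stored data and the set $X$. We assume that they are solved exactly and do not count this work. Our results bound evaluations, not running time.

(ii) Apart from (2.3), the analysis uses only that $U$ is closed and convex, with $u_j\ge\nu$ and $\|u\|_1\le1$. Theorem 3.7 therefore also holds for $\Phi=\max_{u\in U_0}\mathcal L(\cdot,u)$, where $U_0$ is any known nonempty closed convex subset of $\{u\ge0:\|u\|_1\le1\}$. One takes $U=(1-m\nu)U_0+\nu(1,\dots,1)^T$. This covers the minimax form of the unperturbed truss problem in [15], with the displacements confined to $X$.

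## 3. Global Convergence Rate

The choice of $T$ gives $K=O(\Lambda)$ and
$$T=\tilde O\big(1+\sqrt{L/\epsilon}+M\big).\tag{3.1}$$
Hence $\lambda,\mu,\tau,\eta,\gamma,\alpha_I,I$ all lie between $e^{-O(\Lambda)}$ and $e^{O(\Lambda)}$, and $\gamma I=O(\Lambda)$. We abbreviate $D_k=D(\hat u_k,\bar u_k)$.

**Lemma 3.1.** *Let Algorithm 1 be called by method I or II. When it stops, it has accepted $\tilde O(\theta)$ trials, and its output satisfies $\|x-x^\circ\|\le\eta$ and $\|v-v^\circ\|\le\eta$.*

**Proof:** Put $E=A_k-\tilde A$. We first show that (2.9) implies
$$|(u-u')^TE^Td|\le6\beta\tau\,\|v-v'\|\,\|d\|\qquad\text{for all }u,u'\in Q.\tag{3.2}$$
Since $u_j-u'_j=(v_j-v'_j)(v_j+v'_j)$, it suffices to bound $\|\mathrm{diag}(v+v')E^Td\|$.

In method I the columns of $E$ have norm at most $2G$, and $\|v+v'-2\bar v_k\|\le2\rho$. This gives the bound $(2\tau+4G\rho)\|d\|\le6\beta\tau\|d\|$. In method II the columns of $E$ outside $J'$ vanish, and $v_j+v'_j\le3\bar v_{kj}$ on $J'$. This gives the bound $3\tau\|d\|$. Thus (3.2) holds.

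Let $V$ be the Bregman distance of $\Omega$. By (2.1),
$$V(z,z')\ge\frac\lambda2\|x-x'\|^2+\mu\|v-v'\|^2.\tag{3.3}$$
Take $z'=\tilde z$ in (2.6), $z'=z^+$ in (2.7) and $z'=z^\circ$ in (2.8), and add. Because $S$ is skew-symmetric, the terms containing $F$ and $\tilde S$ sum to
$$\mathcal R=\langle(S-\tilde S)(\tilde z-z),\,\tilde z-z^+\rangle=(\tilde u-u^+)^TE^T(\tilde x-x)-(\tilde u-u)^TE^T(\tilde x-x^+).$$
The terms containing $\nabla\Omega$ without the factor $\theta$ sum to
$$-V(\tilde z,z^\circ)-V(z^+,\tilde z)-V(z^\circ,z^+).$$
By the three-point identity, the terms with the factor $\theta$ sum to
$$\theta\,[V(z^\circ,z)-V(z^\circ,z^+)-V(z^+,\tilde z)-V(\tilde z,z)].$$
Therefore
$$(1+\theta)V(z^\circ,z^+)\le\theta V(z^\circ,z)+\mathcal R-\theta\,[V(z^+,\tilde z)+V(\tilde z,z)].$$

The right side of (3.2) is at most $\theta(\mu\|v-v'\|^2+\frac\lambda2\|d\|^2)$. For an accepted trial, (3.3) then gives $\mathcal R\le\theta[V(z^+,\tilde z)+V(\tilde z,z)]$. So each accepted trial multiplies $V(z^\circ,z)$ by at most $\theta/(1+\theta)$. Initially $V(z^\circ,z)\le V_0$, by (2.1) and $\|x^\circ-y_k\|\le1$. At the end $V(z^\circ,z)\le V_1$, and (3.3) completes the proof. q.e.d.

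The next two proofs use the following consequence of concavity in $u$. For fixed $\alpha$, the saddle points of (2.5) for $Q$ and for $U$ coincide if the latter lies in $X\times Q$. They also coincide if the former strictly satisfies the additional inequalities that define $Q$.

**Lemma 3.2.** *In iteration $k$, method I returns a truncated solution after*
$$\tilde O\Big(\frac{\tau}{\sqrt{\lambda\mu}}\Big(1+\frac{G^2D_k}{\tau^2}\Big)\Big)$$
*accepted trials. With $Z_0=0$, the number of rejections in a stage is at most*
$$\frac{K+1}{\tau^2}\sum_{k=1}^T\|Z_k-Z_{p(k)}\|_F^2.\tag{3.4}$$

**Proof:** Let $k'$ be any iteration that is reached, and put
$$\Psi=\sum_{s=1}^{k'}\|C_s-(Z_s-Z_{p(s)})\|_F^2 .$$
In iteration $k\le k'$ we have $\sum_{s\in P_k}(Z_s-Z_{p(s)})=Z_k$, and every set on which we project contains $Z_k$. A projection therefore changes $\Psi$ by
$$\frac{\|Z'-Z_k\|_F^2-\|\tilde Z-Z_k\|_F^2}{|P_k|}\le-\frac{\|Z'-\tilde Z\|_F^2}{K+1}.$$
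The first projection after a rejection has $\|Z'-\tilde Z\|_F>\tau$, since (2.9) fails. Thus each iteration has finitely many rejections, and $k'=T$ gives (3.4).

Note that $\eta\le\tau/4\le\rho/4$. If Step 2 returns, Lemma 3.1 gives $\|v^\circ-\bar v_k\|\le3\rho/4$. Then $z^\circ=(\hat x_k,\hat u_k)$, and the output is a truncated solution. Conversely, if $\rho\ge4\sqrt{D_k}$, then $\|\hat v_k-\bar v_k\|\le\rho/4$ by (2.1), and Step 2 does return. The values of $\beta$ that are used therefore sum to $O(1+G\sqrt{D_k}/\tau)=O(1+G^2D_k/\tau^2)$. q.e.d.

**Lemma 3.3.** *In iteration $k$, method II returns a truncated solution after $\tilde O(1+mD_k)$ accepted trials and executions of Step 3.*

**Proof:** A rejection renews an index outside $J_k$, so an iteration has at most $m$ rejections. Define
$$\phi(u)=-\frac1\mu\min_{x\in X}\Big\{l_k(x,u)+\frac\lambda2\|x-y_k\|^2\Big\},\qquad\psi(u)=D(u,\bar u_k).$$
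Let $u^i$ minimize $\phi+\alpha_i\psi$ over $U$. This is the multiplier of (2.5) for $\alpha=\alpha_i$ and $Q=U$. In particular $u^0=\hat u_k$. Since $\phi-\omega$ is convex,
$$(\phi+\alpha_i\psi)(u)\ge(\phi+\alpha_i\psi)(u^i)+(1+\alpha_i)D(u,u^i),\qquad u\in U.$$
Add this inequality for $i$ at $u^{i+1}$ to the one for $i+1$ at $u^i$. As $\alpha_{i+1}-\alpha_i=\gamma(1+\alpha_i)$, we obtain
$$D(u^i,u^{i+1})+D(u^{i+1},u^i)\le\gamma\big(\psi(u^i)-\psi(u^{i+1})\big)\le\eta^2.\tag{3.5}$$
The oscillation of $\mu\phi$ on $U$ is at most $4+2\mu\Lambda\le5$. Comparing $u^I$ with $\bar u_k$ gives $\psi(u^I)\le5/(\mu\alpha_I)\le\eta^2$.

Call $u,u'\in U$ *close* if $|\log(u_j/u'_j)|\le0.02$ for all $j$. This holds whenever $\|v-v'\|\le\eta$, because $\eta\le\sqrt\nu/100$. Hence $u^i$ is close to $u^{i+1}$, and $u^I$ is close to $\bar u_k$. By Lemma 3.1, the output of a test is close to the corresponding $u^\circ$. Two facts follow.

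(a) If test $i$ passes, then $u^\circ_j<2\bar u_{kj}$ on $J'$, so $u^\circ=u^i$. In particular, Step 2 returns only truncated solutions.

(b) If $u^i_j\le1.4\,\bar u_{kj}$ on $J'$, then $u^\circ=u^i$ and test $i$ passes. In particular, test $I$ passes.

In Step 3, (b) provides an index of $J'$ at which $u^i$ exceeds $1.4\,\bar u_k$. By (a), the output of test $i+1$ exceeds $1.4e^{-0.04}\bar u_k$ at this index. The selected index $j$ therefore satisfies
$$\log(u_j^{i+1}/u_j^I)\ge\log1.4-0.08>1/4 .$$
By the Cauchy-Schwarz inequality, $\sum_{h<I}\log^2(u^h_j/u^{h+1}_j)\ge1/(16I)$. On the other hand, (2.2) and (3.5) give
$$\sum_{j\in J}\sum_{h<I}\log^2(u^h_j/u^{h+1}_j)\le m\gamma\,\psi(u^0)=m\gamma D_k .$$
No index is selected twice in one iteration. So Step 3 is executed at most $16\gamma ImD_k=\tilde O(mD_k)$ times. Each execution uses $O(\log I)$ tests, and Lemma 3.1 applies with $\theta=6$. q.e.d.

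We now turn to the outer iteration. For $x\in X$ define
$$\Delta_k(x)=D(\hat u_k,\pi(x))+\frac1{2\tau^2}\sum_j\hat u_{kj}\|\nabla g_j(x)-\nabla g_j(y_k)\|^2 .$$
The key point is that these quantities have a polylogarithmic sum over all links, long or short.

**Lemma 3.4.** *If a stage begins with $\Phi(x_0)\le\Phi^*+\delta$, then $\Phi(x_T)\le\Phi^*+\delta/2$ and*
$$\sum_{\text{links }(s,k)}\Delta_k(x_s)+\sum_{k=1}^T\Delta_k(x_k)=\tilde O(1).\tag{3.6}$$
*In particular $\sum_kD_k=\tilde O(1)$.*

**Proof:** A convex function $h$ on $R^n$ with $\lambda$-Lipschitz gradient satisfies [13, Theorem 2.1.5]
$$h(x)\ge h(y)+\nabla h(y)^T(x-y)+\frac1{2\lambda}\|\nabla h(x)-\nabla h(y)\|^2 .$$
Apply this to each $-g_j$. With the convexity of $f$, (2.4) and $\tau^2=\lambda\mu$, it gives
$$\Phi_\mu(x)\ge l_k(x,\hat u_k)+\mu\Delta_k(x),\qquad x\in X .$$
The optimality of $\hat x_k$ gives
$$l_k(x,\hat u_k)\ge l_k(\hat x_k,\hat u_k)+\lambda(y_k-\hat x_k)^T(x-\hat x_k).$$
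The optimality of $\hat u_k$, together with $L\le\lambda$, gives
$$\Phi_\mu(\hat x_k)\le l_k(\hat x_k,\hat u_k)+\frac\lambda2\|\hat x_k-y_k\|^2 .$$
Combining the three inequalities yields (3.7) below, with $\hat x_k$ in place of $x_k$ and without the last term. Replacing $\hat x_k$ by $x_k$ costs at most $(2+2\lambda)\eta$. Hence, for all $x\in X$,
$$\Phi_\mu(x)\ge\Phi_\mu(x_k)+\lambda(y_k-x_k)^T(x-y_k)+\frac\lambda2\|y_k-x_k\|^2+\mu\Delta_k(x)-\frac\delta{32T}.\tag{3.7}$$

Let $x_\mu$ minimize $\Phi_\mu$ over $X$, and put $e_k=\Phi_\mu(x_k)-\Phi_\mu(x_\mu)$. Add (3.7) at the points $x_s$ with weights $w_{sk}$ and at $x_\mu$ with weight $a$. By Step 2.1, the linear terms sum to $a\lambda(y_k-x_k)^T(x_\mu-\xi_{k-1})$. By Step 2.3,
$$\frac\delta2\|\xi_k-x_\mu\|^2\le\frac\delta2\|\xi_{k-1}-x_\mu\|^2+a\lambda(y_k-x_k)^T(x_\mu-\xi_{k-1})+\frac{a^2\lambda^2}{2\delta}\|y_k-x_k\|^2 .$$
Here $a^2\lambda/(2\delta)=1/(4(K+1))$, and $1/(K+1)\le W_k\le8$. We obtain
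$$\begin{aligned}W_ke_k+\frac\delta2\|\xi_k-x_\mu\|^2+\frac1{K+1}\Big[\frac\lambda4\|y_k-x_k\|^2+\mu\sum_s\Delta_k(x_s)\Big]\\ \le\sum_sw_{sk}e_s+\frac\delta2\|\xi_{k-1}-x_\mu\|^2+\frac\delta{4T}.\end{aligned}$$

For $0<s<T$, each power of two dividing $s$ gives one link that ends at $s$ and one that starts there. Hence the links starting at $s$ have total weight $W_s$. Those starting at $0$ have total weight $1$, and $W_T=8$. Summation over $k$ therefore cancels $e_1,\dots,e_{T-1}$.

By (2.3), $|\Phi_\mu-\Phi|\le\delta/16$, so $e_0\le9\delta/8$. It follows that
$$8e_T+\frac1{K+1}\Big[\frac\lambda4\sum_k\|y_k-x_k\|^2+\mu\sum_{\text{links}}\Delta_k(x_s)\Big]\le e_0+\frac\delta2+\frac\delta4\le2\delta .$$
Thus $\Phi(x_T)-\Phi^*\le\delta/4+\delta/8$. Since $\delta/\mu=32\Lambda$, the first sum in (3.6) is $\tilde O(1)$. So is the second, because (3.7) at $x=x_k$ gives
$$\mu\Delta_k(x_k)\le\frac\lambda2\|y_k-x_k\|^2+\frac{\delta}{32T}.$$
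Finally, $D_k\le\Delta_k(x_{k-1})$. q.e.d.

The hypothesis of Lemma 3.4 holds for $\delta=2$, and hence in every stage.

A *state* is a pair $(u,A)$, where $u\in U$ and the columns $a_j$ of $A$ have norm at most $G$. Put $\Sigma_k=(\bar u_k,A_k)$.

**Lemma 3.5.** *Let $\mathrm{dist}$ be a pseudometric on the states such that*
$$\mathrm{dist}\big((u,A),(u',A')\big)^2\le\kappa\Big[D(u,u')+\frac1{2\tau^2}\sum_ju_j\|a_j-a'_j\|^2\Big].\tag{3.8}$$
*Then the sum of $\mathrm{dist}(\Sigma_s,\Sigma_k)^2$ over all links with $s\ge1$ is $\tilde O(\kappa)$.*

**Proof:** Join $\Sigma_s$ to $\Sigma_k$ through the three states
$$(\hat u_s,A_s),\qquad(\pi(x_s),A(x_s)),\qquad(\hat u_k,A_k).$$
The triangle inequality and (3.8) give
$$\mathrm{dist}(\Sigma_s,\Sigma_k)^2\le4\kappa\,[D_s+\Delta_s(x_s)+\Delta_k(x_s)+D_k].$$
Each index belongs to at most $2(K+1)$ links, so the claim follows from Lemma 3.4. q.e.d.

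**Lemma 3.6.** *The number of rejections in a stage is $\tilde O(1+G^2/\tau^2)$ for method I and $\tilde O(m)$ for method II.*

**Proof:** (1) For method I take
$$\mathrm{dist}=\tau^{-1}\|A\,\mathrm{diag}(v)-A'\,\mathrm{diag}(v')\|_F.$$
We have $v_ja_j-v'_ja'_j=v_j(a_j-a'_j)+(v_j-v'_j)a'_j$. By (2.1), (3.8) holds with $\kappa=4+2G^2/\tau^2$. In (3.4) there are $K+1$ terms with $p(k)=0$, each at most $G^2$. The remaining terms are bounded by Lemma 3.5.

(2) For method II, associate with index $j$ of a state the point $(a_j,\ \tau/\sqrt{mu_j})$ in the hyperbolic half-space $R^n\times(0,\infty)$. Let $d_j$ be the hyperbolic distance between these points for two states. Put
$$t=\log(u_j/u'_j),\qquad b=mu_j\|a_j-a'_j\|^2/\tau^2.$$
The distance formula of the half-space reads
$$4\sinh^2(d_j/2)=e^{-t/2}\,b+4\sinh^2(t/4).$$
If $|t|\ge1$, then $d_j\ge1/2$. If $|t|<1$, the right side is comparable with $b+t^2$. So the pseudometric $\bar d_j=\min\{1,d_j\}$ satisfies
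$$c_1\min\{1,b+t^2\}\le\bar d_j^{\,2}\le c_2\min\{1,b+t^2\}\tag{3.9}$$
with absolute constants $c_1,c_2>0$. By (2.2), $\mathrm{dist}=(\sum_j\bar d_j^{\,2})^{1/2}$ satisfies (3.8) with $\kappa=3c_2m$.

Suppose that a rejection in iteration $k$ renews $j$. Let $s$ be the iteration in which $j$ was last renewed, so that $1\le s<k$. Since (2.9) fails and $j$ gives the largest entry,
$$\bar u_{kj}\|\nabla g_j(y_k)-\nabla g_j(y_s)\|^2>\tau^2/m .$$
By (3.9), $\bar d_j(\Sigma_k,\Sigma_s)^2\ge c_1$.

The interval $[s,k]$ is a chain of links with at most two links of each length. The values of $\bar d_j^{\,2}$ along this chain therefore sum to at least $c_1/(2K+2)$. For a fixed $j$, the intervals of different rejections do not overlap, so their chains share no link. Summing over all rejections and applying Lemma 3.5 gives the bound $\tilde O(m)$. q.e.d.

We state the main result in the original scaling.

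**Theorem 3.7.** *Under A1 and A2, the MFTH algorithm returns an $\epsilon$-solution of (1.1) after*
$$\tilde O\Big(1+\sqrt{LR^2/\epsilon}+\min\{m,\ (BGR/\epsilon)^{2/3}\}\Big)$$
*evaluations.*

**Proof:** By Lemma 3.4 the output is an $\epsilon$-solution, and there are $O(\Lambda)$ stages.

With method I, Lemmas 3.2, 3.4 and 3.6 bound the cost of a stage by $\tilde O(T+G^2/\tau^2)$. In this case $T^3\ge G^2/\epsilon^2$ and $\delta\ge\epsilon$, so
$$G^2/\tau^2=\tilde O\big(G^2/(\delta T)^2\big)=\tilde O(T).$$
With method II, Lemmas 3.3, 3.4 and 3.6 bound the cost by $\tilde O(T+m)$, including the $m$ renewals at $k=1$. In both cases (3.1) gives the assertion. q.e.d.

**Corollary 3.8.** *If in addition $f$ is strongly convex with a known modulus $\sigma$, where $0<\sigma\le L$, then an $\epsilon$-solution can be found with*
$$\tilde O\Big(\sqrt{L/\sigma}+\min\big\{m,\ (B^2G^2/(\sigma\epsilon))^{1/3}\big\}\Big)$$
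*evaluations.*

**Proof:** If $\Phi(x)\le\Phi^*+\delta$, the minimizer of $\Phi$ lies in the ball of radius $\sqrt{2\delta/\sigma}$ about $x$. Apply Theorem 3.7 with accuracy $\delta/2$ on the intersection of $X$ with this ball. Its diameter is at most $\min\{R,\sqrt{8\delta/\sigma}\}$, and $\Gamma$ remains valid. Starting from $\delta=2\Gamma$, we need $O(\Lambda)$ such restarts. q.e.d.

## 4. A Matching Lower Bound

The following argument adapts Nemirovski's bound for linear equations [10]. The chain matrix is of the type used in [8].

**Theorem 4.1.** *Let $X$ be the ball of diameter $R$ about the origin, and let $\Gamma\ge\max\{LR^2,BGR\}$. Suppose that a deterministic method finds an $\epsilon$-solution with at most $N$ evaluations for every feasible problem satisfying A1 and A2. Then*
$$N+1\ge c\,\min\{n,N^*\},$$
*where $c>0$ is an absolute constant.*

**Proof:** Put $q=2N$. We may assume $n\ge2q+2$, since otherwise $N+1\ge n/4$. Consider
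$$H=\sum_{i=1}^{q+1}(s_{i-1}-s_i)\,t_i^T,\qquad b=\frac{R}{2\sqrt{q+1}}\,s_0 .$$
Here $s_0,\dots,s_q$ are orthonormal in $R^{2q+1}$, $s_{q+1}=0$, and $t_1,\dots,t_{q+1}$ are orthonormal in $R^n$. Then $\|H\|\le2$, and $H\bar x=b$ at the point $\bar x=\frac{R}{2\sqrt{q+1}}\sum_it_i\in X$.

Let a deterministic procedure know $b$, ask for $q$ pairs $(Hd_i,H^Tu_i)$, and return $x$. Fix $s_0$ in advance. At query $i$, choose $t_i$ orthogonal to the earlier $t$'s and to $d_1,\dots,d_i$. Choose $s_i$ orthogonal to the earlier $s$'s and to $u_1,\dots,u_i$. At the end choose $t_{q+1}$ orthogonal to the earlier $t$'s, to all $d_i$ and to $x$. Each answer then depends only on the vectors already chosen.

For $s=\sum_{i=0}^qs_i$ we have $s^THx=t_{q+1}^Tx=0$, and hence
$$\|Hx-b\|\ge\frac{s^Tb}{\|s\|}=\frac R{2(q+1)} .$$

First take $f(x)=\frac L8\|Hx-b\|^2$ and $g=0$. This problem satisfies A1 and A2, and one evaluation is simulated by two queries. Hence $\epsilon\ge LR^2/(32(q+1)^2)$.

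Next, either $N+1\ge m/8$ or $m\ge2(2q+1)$. In the second case take $f=0$. Let the constraints be the components of $\pm\frac G2(Hx-b)$, filled up with zero functions. Again A1 and A2 hold, and two queries simulate one evaluation. Hence
$$\epsilon\ge\frac{BG}2\|Hx-b\|_\infty\ge\frac{BGR}{4(q+1)\sqrt{2q+1}} .$$
So $N+1$ is at least a constant multiple of each of the two terms of $N^*$. q.e.d.

The centre of gravity method [12] minimizes $\Phi$ to accuracy $\epsilon$ with $O(n\Lambda)$ values and subgradients. Each of these takes at most two evaluations. Theorems 3.7 and 4.1 therefore identify the deterministic evaluation complexity as $\min\{n,N^*\}$ for all $n$ and $m$, up to logarithmic factors and an additive constant.

## 5. Nonconvex Problems

Without convexity Lemma 3.4 is not available, but method I still improves on smoothing. For stationarity criteria of the type below, smoothing with an accelerated proximal point method has the order $\epsilon^{-5/2}$ [7].

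**Theorem 5.1.** *Let $X=R^n$, and let A1 hold without the convexity requirement. Suppose that $L$, $\|\nabla f\|$, $B\|\nabla g_j\|$, $B|g_j|$ and $\Phi(x_0)-\inf\Phi$ are all bounded by a known $\Gamma$. Then $\tilde O((\Gamma/\epsilon)^{13/6})$ evaluations suffice to find $x$ and $u\ge0$ with $\|u\|_1\le B$ and*
$$\|\nabla_x\mathcal L(x,u)\|\le\epsilon,\qquad\Phi(x)-\mathcal L(x,u)\le\epsilon .\tag{5.1}$$

If $\|u\|_1\le B/2$, the second inequality gives $g_j(x)\ge-2\epsilon/B$ and $\sum_ju_j|g_j(x)|\le2\epsilon$. In that case $(x,u)$ is an approximate Kuhn-Tucker pair.

**Proof:** Scale the functions so that $B=\Gamma=1$, and take $G=1$. It suffices to obtain (5.1) with $O(\epsilon)$ on the right. Choose $T=2^K\in[\epsilon^{-2},2\epsilon^{-2})$ and
$$\lambda=2,\qquad\mu=\frac\epsilon{32\Lambda},\qquad\tau=\epsilon^{-1/6}\sqrt{\lambda\mu},\qquad\eta=\min\{1/T,\ \tau/4\}.$$
For $k=1,\dots,T$ set $y_k=x_{k-1}$ and compute $(x_k,u_k)$ by method I.

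Lemmas 3.1 and 3.2 use neither the convexity in A1 nor the equality $\tau^2=\lambda\mu$. They use the diameter of $X$ only through $\|x^\circ-y_k\|\le1$. This remains true, because $x^\circ-y_k=-\frac12\nabla_x\mathcal L(y_k,u^\circ)$.

Put $r_k=\|\hat x_k-y_k\|$ and $\hat l_k=l_k(\hat x_k,\hat u_k)$. Then $l_k(y_k,\hat u_k)=\hat l_k+2r_k^2$. From (2.4) and the Lipschitz bounds we obtain
$$\Phi_\mu(y_k)\ge\hat l_k+2r_k^2+\mu D_k,$$
$$\hat l_k-\tfrac12r_k^2-2\eta+\mu D(\hat u_k,\pi(x_k))\le\Phi_\mu(x_k)\le\hat l_k+\tfrac12r_k^2+2\eta .$$
The first and last inequalities telescope to $\sum_k(r_k^2+\mu D_k)=O(1)$. The second line then gives $\sum_k\mu D(\hat u_k,\pi(x_k))=O(1)$.

By (2.1),
$$\|Z_{k+1}-Z_k\|_F\le\sqrt{D_k}+\sqrt{D(\hat u_k,\pi(x_k))}+r_k+\eta .$$
The Cauchy-Schwarz inequality yields $\sum_k\|Z_k-Z_{k-1}\|_F=O(\sqrt{T/\mu})=\tilde O(\epsilon^{-3/2})$. Since $\|Z_k\|_F\le1$,
$$\|Z_k-Z_{p(k)}\|_F^2\le2\sum_{p(k)<s\le k}\|Z_s-Z_{s-1}\|_F ,$$
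and each $s$ occurs for at most $K+1$ values of $k$.

Now $\tau^{-2}=\tilde O(\epsilon^{-2/3})$, so (3.4) is $\tilde O(\epsilon^{-13/6})$. By Lemma 3.2 the number of accepted trials is
$$\tilde O\Big(\epsilon^{-1/6}\Big(T+\frac1{\mu\tau^2}\Big)\Big)=\tilde O(\epsilon^{-13/6}).$$

Return $(y_k,u_k)$ for an index $k$ that minimizes $\|x_k-y_k\|$. Then $r_k=O(\epsilon)$ and $\|u_k-\hat u_k\|_1\le2\eta$. Moreover,
$$\|\nabla_x\mathcal L(y_k,\hat u_k)\|=2r_k,\qquad\Phi_\mu(y_k)\le\Phi_\mu(\hat x_k)+2r_k\le l_k(y_k,\hat u_k)+2r_k .$$
Together with (2.3) and $\mu|\omega|\le\epsilon/32$, this gives (5.1) with $O(\epsilon)$. q.e.d.

We do not know whether the exponent $13/6$ is optimal. No attempt has been made to reduce the logarithmic factors, and the algorithms have not been tested numerically.
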